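# The First Order Value of Adaptation: Exact Exponents for Simultaneous Intervals under Symmetric Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs that adapt to ancillary statistics are known to improve on *a priori* designs at second order. This work shows that for simultaneous inference at high confidence the improvement can be of first order, and determines it exactly. The setting is a linear model with a fixed sample size, a compact design space and a known symmetric log-concave error density. For bounded errors the intervals must be narrow relative to the support. Normal errors with observed precision and, for moderate widths, Student errors are also covered. A formula is obtained for the best exponential rate of miscoverage over all adaptive designs and all estimators, and this rate is attained by an ancillary design. If the errors are not normal with constant variance and there are at least two parameters, then every nonsingular *a priori* design is dominated once the intervals are narrow enough. For treatment means, under a finite divergence condition, the resulting sample size formulas also hold at a fixed confidence level as the number of treatments grows.

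## 1 Introduction

The efficiency of a design is measured by the number of observations it needs to deliver a stated precision. Classical theory searches for efficient designs among those that are *a priori*, meaning that they are chosen independently of the responses.

Lane (2022) showed that this class is too small. With non-normal errors, the precision an experiment achieves depends on ancillary statistics, which define the *relevant subset* of Fisher (1934). A design that responds to them reduces a lower bound on the variance. The reduction is of order $n^{-2}$ in a bound of order $n^{-1}$, and it is established for one particular design. Two questions remain. What is the most that any adaptive design can achieve? Can adaptation save a fixed percentage of the observations?

This work answers both questions for simultaneous confidence intervals of prescribed widths, under the shape condition on the errors given in Section 2. The smallest possible probability that some interval misses its target is $e^{-n(\mathcal E+o(1))}$, so confidence $1-\delta$ costs about $\log(1/\delta)/\mathcal E$ observations. Let $f$ be the error density and $g_u(y)=\{f(y-u)f(y+u)\}^{1/2}$. The exponents for *a priori* and adaptive designs are shown to be

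$$
\mathcal E_{\rm pri}=\inf_\lambda\max_x\Big\{-\log\prod_t\Big(\int g_{x^Tt}\Big)^{\lambda(t)}\Big\},\qquad
\mathcal E_{\rm ad}=\inf_\lambda\max_x\Big\{-\log\int\prod_t g_{x^Tt}^{\lambda(t)}\Big\}.
$$

Here $x$ ranges over the design space, and $\lambda$ over distributions on the parameter displacements $t$ that the intervals must just resolve. The whole effect of adaptation is to move the product inside the integral. Its value is therefore the gap in Hölder's inequality.

### 1.1 Adaptive Designs and Error Exponents

Stopping rules based on the observed information were studied by Grambsch (1983), and the higher order theory of sequential estimation by Okamoto, Amari and Takeuchi (1991). Lane (2020, 2021, 2022) used ancillary information to allocate a fixed number of observations.

Large deviation criteria are well developed for non-adaptive experiments [Chernoff (1952); Sievers (1978); Puhalskii and Spokoiny (1998)], and Fu (1982) related them to the curvature of Efron (1975). Lin, Martin and Yang (2019) based *a priori* designs for non-regular models on the Hellinger distance.

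The closest adaptive results concern testing. Adaptation does not improve the exponent for two simple hypotheses [Hayashi (2009)], but it can for three [Nitinawarat, Atia and Veeravalli (2013)]. The latter paper also gives the non-adaptive exponent, of which $\mathcal E_{\rm pri}$ is the regression analogue. Komiyama, Tsuchiya and Honda (2022) bound the adaptive exponent using an oracle that sees the final empirical distributions in advance. They explain why this bound is not expected to be attainable in general, and they describe the true exponent as a limit of multistage games.

For finitely many hypotheses on a finite sample space, Vijayan (2025) identifies this limit through a Hamilton–Jacobi equation. Integrals of weighted geometric means appear in his Hamiltonian, and earlier in coding with feedback [Berlekamp (1964)]. What is new here is that for linear models the game reduces to one static problem, and the oracle bound is attained.

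### 1.2 Summary of the Contributions

Section 2 derives a lower bound on miscoverage that holds for every adaptive design and estimator. Section 3 constructs a relevant subset design with the aim of attaining it. Section 4 contains the main results, all under Condition 1.

- Theorem 1 shows that the bound is attained, for any design space and family of contrasts.
- Theorem 2 is a first order counterpart of Lane's improvement in Loewner order. For non-normal errors and narrow intervals, adaptation shortens an open set of intervals and lengthens none.
- Theorem 3 gives the sample sizes for $p$ treatment means whenever $p/\delta\to\infty$, provided a Kullback–Leibler divergence is finite.

Section 5 evaluates the gain in examples. Proofs are in Section 7.

## 2 Lower Bounds on Miscoverage

Consider the model

$$
y(j)=x(j)^T\theta+\varepsilon(j),\qquad j=1,\dots,n,
$$

where $\theta\in\mathbb R^p$ and $x(j)$ belongs to a compact set $\mathscr X$ that spans $\mathbb R^p$. An ancillary variable $a(j)$, such as the precision of the measurement, may be recorded along with $y(j)$. The pairs $(a(j),\varepsilon(j))$ are independent and identically distributed. The law $P_A$ of $a(j)$ and the conditional density $f_a$ of $\varepsilon(j)$ are known. In ordinary regression $a$ is constant.

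Write $z=(a,y)$, $z-u=(a,y-u)$, $f(z)=f_a(y)$ and $dz=P_A(da)\,dy$. A function of $z$ is *bell-shaped* if, for each $a$, it is even in $y$ and nonincreasing in $|y|$.

**Definition 1.** A design is *adaptive* if $x(j)$ is a measurable function of $z(1),\dots,z(j-1)$ and an independent randomization. It is *a priori* if it depends on the randomization alone.

Let $\mathscr C\subset\mathbb R^p$ be a compact set of contrasts, not all zero. For each $c\in\mathscr C$ the experimenter reports an open interval of half-width 1 for $c^T\theta$. Half-width $r$ is obtained by using $c/r$ in place of $c$. A *miss* occurs if at least one interval fails to cover. Define

$$
\alpha_n^{\rm ad}=\inf\ \sup_\theta P_\theta(\text{miss}),
$$

where the infimum is over all adaptive designs with $n$ observations and all reporting rules. Define $\alpha_n^{\rm pri}$ in the same way for *a priori* designs. Let

$$
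\|t\|=\max_{c\in\mathscr C}|c^Tt|,\qquad \bar u=\sup\{|x^Tt|:x\in\mathscr X,\ \|t\|\le1\}\in(0,\infty],
$$

$$
g_u(z)=\{f(z-u)f(z+u)\}^{1/2},\qquad B(u)=-\log\int g_u\,dz .
$$

**Condition 1.** (1) $f$ is bell-shaped and $\kappa=\int f_a(0)P_A(da)<\infty$; and (2) for every finite $u\in[0,\bar u]$, $g_u$ is bell-shaped and $B(u)<\infty$.

### 2.1 A Priori and Adaptive Bounds

Let $\xi$ put weights $w_i>0$ on $x_1,\dots,x_d\in\mathscr X$. It is *nonsingular* if these points span $\mathbb R^p$. Set

$$
b_\xi(t)=\sum_iw_iB(x_i^Tt),\qquad \mathcal E(\xi)=\inf_{\|t\|=1}b_\xi(t).
$$

**Proposition 1.** *Assume Condition 1. For deterministic designs on $x_1,\dots,x_d$ whose proportions converge to a nonsingular $\xi$, the minimax miss probability is $\exp\{-n\mathcal E(\xi)+o(n)\}$.*

A fixed design is limited by its single worst direction $t$. An adaptive design could find that direction and sample against it, so a sharp bound must keep several directions in doubt at once. Let $\Lambda$ be the set of finitely supported distributions on $\{t:\|t\|=1\}$. For $\lambda\in\Lambda$ define

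$$
B_x(\lambda)=\sum_t\lambda(t)B(x^Tt),\qquad H_x(\lambda)=-\log\int\prod_tg_{x^Tt}(z)^{\lambda(t)}\,dz,
$$

$$
\mathcal E_{\rm pri}=\inf_{\lambda\in\Lambda}\max_{x\in\mathscr X}B_x(\lambda),\qquad
\mathcal E_{\rm ad}=\inf_{\lambda\in\Lambda}\max_{x\in\mathscr X}H_x(\lambda).
$$

By Hölder's inequality, $H_x$ is concave in $\lambda$ and $H_x\ge B_x\ge0$.

**Proposition 2.** *Under Condition 1, for every $\lambda\in\Lambda$ there is a constant $C$ such that, for all $n\ge1$,*

$$
\alpha_n^{\rm pri}\ge\exp\{-n\max_xB_x(\lambda)-C\sqrt n\},\qquad
\alpha_n^{\rm ad}\ge\exp\{-n\max_xH_x(\lambda)-C\sqrt n\}.
$$

### 2.2 Illustrative Setting

As in Lane (2022), let $\varepsilon\mid a\sim N(0,1/a)$, with the precision $a$ observed and $\mathrm E\sqrt a<\infty$. Then $g_u=fe^{-au^2/2}$, so Condition 1 holds for every $\bar u$. With $\varphi(s)=-\log\mathrm E\,e^{-sa}$,

$$
B_x(\lambda)=\sum_t\lambda(t)\,\varphi\{(x^Tt)^2/2\},\qquad
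H_x(\lambda)=\varphi\Big\{\sum_t\lambda(t)(x^Tt)^2/2\Big\}. \tag{1}
$$

The function $\varphi$ is strictly concave unless $a$ is constant.

### 2.3 General Setting

If $f$ is even and log-concave, then so is $g_u$. Condition 1 then holds for every $\bar u$ when $f$ is positive, and for $\bar u<L$ when $f$ has support $[-L,L]$. This includes logistic, Laplace and uniform errors, and generalized normal errors with shape at least 1.

For Student errors with $\nu$ degrees of freedom, $g_u$ is a decreasing function of $y^4+2(\nu-u^2)y^2$. Condition 1 therefore holds for $\bar u\le\sqrt\nu$.

## 3 Relevant Subset Design

The proposed design tracks pairs of parameter values that are too far apart to be covered by the same intervals. Each run is placed where it best separates the pairs that remain plausible. The weighting of the pairs is a form of multiplicative weights [Freund and Schapire (1999)]. The tuning constants are $\beta,\eta,R>0$ and integers $K,M$, none depending on $n$.

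**Algorithm 1.**

1. Take $\lfloor\beta n/p\rfloor$ observations at each of $p$ linearly independent points of $\mathscr X$. Let $\tilde\theta$ interpolate the $p$ sample medians. Divide the rest of the sample into $K$ runs of equal size $b$, discarding fewer than $K$ observations.

2. Cover the Euclidean ball of radius $R$ about $\tilde\theta$ by finitely many compact subsets $V$, called cells, which are fixed in advance up to translation by $\tilde\theta$. Require $\|\theta-\theta'\|<2$ and $\max_x|x^T(\theta-\theta')|\le\eta$ whenever $\theta,\theta'$ share a cell.

3. Call a pair $\pi=\{V,V'\}$ a *conflict* if $\|\theta-\theta'\|\ge2$ for some $\theta\in V$, $\theta'\in V'$. For each conflict fix two such points and put $t_\pi=(\theta-\theta')/\|\theta-\theta'\|$. Let $N$ be the number of conflicts, and take $R$ large enough that $N\ge1$.

4. Let $f_{V,x}(z)=\sup_{\theta\in V}f(z-x^T\theta)$. Before each run, use the observations made since step 1 to compute
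$$
L_V=\prod_jf_{V,x(j)}\{z(j)\},\qquad G_\pi=(L_VL_{V'})^{1/2},\qquad
\omega_\pi=\frac{G_\pi^{1/q}}{\sum_{\pi'}G_{\pi'}^{1/q}},
$$
where $q=Mb$.

5. Set the weights below $\beta/N$ to zero and renormalize, obtaining $\bar\omega$. Allocate the run to a maximizer of $H_x(\lambda_{\bar\omega})$, where $\lambda_{\bar\omega}=\sum_\pi\bar\omega_\pi\delta_{t_\pi}$. If every $G_\pi$ is zero, use a fixed point of $\mathscr X$.

6. After the last run let $\tau=\max_\pi\min(L_V,L_{V'})$, and let $S$ be the union of the cells with $L_V>\tau$. Center the interval for $c$ at the midrange of $\{c^T\theta:\theta\in S\}$, or at $c^T\tilde\theta$ if $S$ is empty.

A shift of $\theta$ shifts $\tilde\theta$ and the cells by the same vector and leaves every $L_V$ unchanged. The design points are therefore ancillary, and Algorithm 1 is a relevant subset design.

## 4 Main Result

**Theorem 1.** *Under Condition 1,*

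$$
\lim_{n\to\infty}-\frac1n\log\alpha_n^{\rm ad}=\mathcal E_{\rm ad},\qquad
\lim_{n\to\infty}-\frac1n\log\alpha_n^{\rm pri}=\mathcal E_{\rm pri}=\sup_\xi\mathcal E(\xi),
$$

*and $0<\mathcal E_{\rm pri}\le\mathcal E_{\rm ad}<\infty$. Every exponent below $\mathcal E_{\rm ad}$ is attained by Algorithm 1 with a number of runs that does not depend on $n$.*

See Section 7.3 for proof. As $\delta\to0$, the best *a priori* design needs $\mathcal E_{\rm ad}/\mathcal E_{\rm pri}$ times as many observations as the best adaptive design. Since Algorithm 1 is ancillary, designs that also use information about $\theta$ gain nothing further in the exponent.

The formula has an interpretation in terms of relevant subsets. Let $Q=(Q_x)$ be a family of densities that are even in $y$, with $Q_x$ representing the empirical distribution of the residuals at $x$. Write $D$ for Kullback–Leibler divergence and put

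$$
\Phi(\xi,Q)=\inf_{\|t\|=1}\sum_iw_i\,D\{Q_{x_i}\,\|\,f(\cdot-x_i^Tt)\}.
$$

**Corollary 1.** *If $\mathscr X$ is finite and Condition 1 holds, then*

$$
\mathcal E_{\rm pri}=\sup_\xi\inf_Q\Phi(\xi,Q),\qquad \mathcal E_{\rm ad}=\inf_Q\sup_\xi\Phi(\xi,Q).
$$

Thus an adaptive design does as well as an oracle that is shown the residual distributions before choosing the design.

### 4.1 Domination of A Priori Designs

Fix a nonsingular $\xi$ and an exponent $\mathcal E>0$. Define

$$
r_\xi(c)=\max\{c^Tt:b_\xi(t)\le\mathcal E\},\qquad
r_0(c)=\max\{c^Tt:\max_iB(x_i^Tt)\le\mathcal E\}\le r_\xi(c).
$$

Let $u_{\mathcal E}=\max_ir_\xi(x_i)$, and let $\bar g_u=e^{B(u)}g_u$ be the normalization of $g_u$.

**Theorem 2.** *Suppose Condition 1 holds with $u_{\mathcal E}$ in place of $\bar u$, and the densities $\bar g_u$, $0\le u\le u_{\mathcal E}$, are distinct. Let $c$ range over the unit vectors.*

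1. *The design $\xi$ attains exponent $\mathcal E$ with the simultaneous half-widths $r_\xi(c)$, and it cannot do so if any one of them is reduced. No adaptive design on $x_1,\dots,x_d$ attains exponent $\mathcal E$ with a half-width below $r_0(c)$.*
2. *Let $\mathscr K$ be a compact set on which $r_0<r_\xi$. For some $\epsilon>0$, an adaptive design on $x_1,\dots,x_d$ attains exponent at least $\mathcal E$ with half-widths $(1-\epsilon)r_\xi(c)$ on $\mathscr K$ and $r_\xi(c)$ elsewhere.*
3. *If $p\ge2$, the set $\{c:r_0(c)<r_\xi(c)\}$ is open and nonempty.*

*If Condition 1 holds for some $\bar u>0$ and the errors are not normal with constant variance, then for every nonsingular $\xi$ the hypotheses hold for all sufficiently small $\mathcal E$.*

See Section 7.5 for proof. The only contrasts excluded from the improvement are those for which $\xi$ is already as good as a design devoted to that contrast alone.

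### 4.2 Extension to a Fixed Confidence Level

Consider $p$ treatments, so that $\mathscr X=\{e_1,\dots,e_p\}$, with an interval of half-width $r$ for each mean. Here $\bar u=r$. Section 7.6 shows that, under Condition 1,

$$
\mathcal E_{\rm pri}=\frac{B(r)}p,\qquad \mathcal E_{\rm ad}=h(1/p),\qquad\text{where } h(s)=-\log\int f^{1-s}g_r^s\,dz. \tag{2}
$$

For $p\ge2$, Hölder's inequality shows that these exponents agree only if $\bar g_r=f$. For small $r$ this fails for every law other than the normal with constant variance, by the last statement of Theorem 2. For that normal law, (1) gives $H_x=B_x$. It is therefore the only law in the class for which adaptation never improves the exponent.

Let $n^{\rm pri}(p,\delta)$ and $n^{\rm ad}(p,\delta)$ be the smallest $n$ with $\alpha_n^{\rm pri}\le\delta$ and $\alpha_n^{\rm ad}\le\delta$, respectively.

**Theorem 3.** *Fix $f$ and $r$. Assume Condition 1 and $I=D\{f\|f(\cdot-r)\}<\infty$. If $\delta\le1/2$ and $p/\delta\to\infty$, then*

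$$
n^{\rm pri}(p,\delta)\sim\frac{p\log(p/\delta)}{B(r)},\qquad n^{\rm ad}(p,\delta)\sim\frac{\log(p/\delta)}{h(1/p)}.
$$

See Section 7.6 for proof. In particular, for 95% simultaneous intervals the ratio of the sample sizes tends to $I/B(r)$ as $p\to\infty$.

## 5 Examples

### 5.1 Confidence Bands

A band of half-width $r$ for the regression function corresponds to $\mathscr C=\mathscr X/r$. Let $M_\xi=\sum_iw_ix_ix_i^T$. The identity $\mathcal E_{\rm pri}=\sup_\xi\mathcal E(\xi)$, applied to standard normal errors, gives

$$
\inf_\lambda\max_x\sum_t\lambda(t)(x^Tt)^2=\frac{r^2}{\inf_\xi\max_xx^TM_\xi^{-1}x}.
$$

The denominator equals $p$ [Kiefer and Wolfowitz (1960)]. In the illustrative setting, (1) then yields

$$
\mathcal E_{\rm ad}=\varphi\{r^2/(2p)\}
$$

for every design space.

For errors uniform on $[-1,1]$ and $r<1$,

$$
H_x(\lambda)=-\log\{1-\max_{\lambda(t)>0}|x^Tt|\}.
$$

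Hence $\mathcal E_{\rm ad}=-\log(1-r)$ for every design space. With adaptation, the entire band has the exponent of a single mean. On the unit disc,

$$
\mathcal E_{\rm pri}=-\frac1{2\pi}\int_0^{2\pi}\log(1-r|\cos s|)\,ds,
$$

which stays bounded as $r\uparrow1$. The ratio $\mathcal E_{\rm ad}/\mathcal E_{\rm pri}$ is thus unbounded even for $p=2$.

### 5.2 Treatment Means

Table 1 reports $\mathcal E_{\rm ad}/\mathcal E_{\rm pri}$ from (2). For standard Laplace errors, $e^{-h(s)}=(e^{-sr}-se^{-r})/(1-s)$. For a gamma precision with mean 1 and variance $\gamma^2$, $\varphi(s)=\gamma^{-2}\log(1+\gamma^2s)$. The values $\gamma^2=4$ and $8$ are those simulated by Lane (2022).

**Table 1.** Limiting ratio of the *a priori* sample size to the adaptive sample size.

| Errors | $p=2$ | $p=4$ | $p=10$ | $p\to\infty$ |
|---|---|---|---|---|
| Laplace, $r=1$ | 1.10 | 1.15 | 1.18 | 1.20 |
| Gamma precision, $\gamma^2=4$, $r=1$ | 1.26 | 1.48 | 1.66 | 1.82 |
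| Gamma precision, $\gamma^2=8$, $r=1$ | 1.37 | 1.72 | 2.09 | 2.49 |
| Uniform, any $r<1$ | 2 | 4 | 10 | $\infty$ |

In the precision model $\gamma$ is Efron's curvature. Since $\varphi(s)=s-\gamma^2s^2/2+o(s^2)$, the difference $1/\mathcal E_{\rm pri}-1/\mathcal E_{\rm ad}$ tends to $(p-1)\gamma^2/2$ as $r\to0$. This connects the first order gain to the quantity that governs the second order theory.

## 6 Discussion

For simultaneous intervals under Condition 1, this work identifies the best exponent available to any adaptive design and shows that ancillary information suffices to reach it. Neither smoothness of the errors nor finite Fisher information is required.

The shape of the errors is used twice. In the lower bound, symmetry keeps the two members of each pair $\pm t$ equally plausible. In the upper bound, bell shape makes pairs with a common midpoint the hardest to separate. Asymmetric errors, unknown error laws and nonlinear mean functions are not covered. Algorithm 1 uses a number of cells that is exponential in $p$, and a computationally efficient version remains to be found.

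## 7 Technical Details

### 7.1 Two Comparison Lemmas

Since $e^{-B(u)}$ is the inner product of two translates of $\sqrt f$, the function $B$ is even, continuous with values in $[0,\infty]$, and tends to infinity. For the same reason $u\mapsto g_u$ is continuous in $L^1$. In both lemmas Condition 1 is assumed, and the $\lambda_k$ are finitely many positive weights with sum 1.

**Lemma 1.** *If $m_k,u_k\in\mathbb R$ and $0\le v_k\le\min(|u_k|,\bar u)$, then*

$$
\int\prod_kg_{u_k}(z-m_k)^{\lambda_k}dz\le\int\prod_kg_{v_k}(z)^{\lambda_k}dz .
$$

*Moreover, $B$ is nondecreasing on $[0,\infty)$ and strictly increasing where it is finite.*

*Proof.* Fix $a$, $s>0$ and $\sigma\ge0$, and put $F=f_a^{s/2}$. Let $\mu$ be Lebesgue measure on $\{(k,l)\in(0,\infty)^2:kl>\sigma\}$ plus the measure $\sigma\,dk/k$ on the curve $kl=\sigma$. Direct integration gives $\mu\{(0,k)\times(0,l)\}=(kl-\sigma)_+$. Hence

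$$
J(u):=\int(g_u^s-\sigma)_+dy=\int\big|\{F(\cdot-u)>k\}\cap\{F(\cdot+u)>l\}\big|\,d\mu(k,l).
$$

The two sets are intervals centered at $u$ and $-u$, so $J$ is nonincreasing in $|u|$.

Let $*$ denote symmetric decreasing rearrangement, and let $0\le v\le\min(|u|,\bar u)$. For $y_0>0$ take $\sigma=g_v(y_0)^s$. Since $g_v$ is bell-shaped,

$$
\int_{-y_0}^{y_0}(g_u^*)^s\le2y_0\sigma+J(u)\le2y_0\sigma+J(v)=\int_{-y_0}^{y_0}g_v^s .
$$

A nonnegative bell-shaped function $\psi$ is a mixture of indicators of centered intervals. Thus $\int(g_u^*)^s\psi\le\int g_v^s\psi$.

The Hardy–Littlewood inequality states that $\int\prod_k\psi_k\le\int\prod_k\psi_k^*$ for nonnegative functions vanishing at infinity. Applying it removes the shifts $m_k$. Now replace each $g_{u_k}^*$ by $g_{v_k}$ in turn. At every step the product of the other factors is bell-shaped, so the integral does not decrease. Integration over $a$ proves the first claim.

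The case $s=1$, $\sigma=0$ shows that $B$ is nondecreasing. Suppose $u>0$ and $B(u)<\infty$. For a set of $(a,k,l)$ of positive measure, both intervals have radius above $u$ and the radii differ by less than $2u$. Their overlap strictly increases when $u$ is reduced, which proves strictness. $\square$

Lemma 1 implies $H_x(\lambda)\le B(\max_{\lambda(t)>0}|x^Tt|)$, so $H_x(\lambda)$ is bounded in $x$.

**Lemma 2.** *Let $f^\eta(z)=\sup_{|v|\le\eta}f(z-v)$. For any shifts $s_k$,*

$$
\int\prod_kf^\eta(z-s_k)^{\lambda_k}dz\le\int\prod_kf(z-s_k)^{\lambda_k}dz+2\kappa\eta .
$$

*Proof.* Fix $a$ and put $\phi(y)=f_a\{\min(y,0)\}/f_a(0)$. Then

$$
f_a(y)=f_a(0)\phi(y)\phi(-y),\qquad f_a^\eta(y)=f_a(0)\phi(y+\eta)\phi(\eta-y).
$$

The integrand on the right is therefore $f_a(0)U_1(y)U_2(y)$, where $U_1$ is nondecreasing, $U_2$ is nonincreasing and both take values in $[0,1]$. The integrand on the left is $f_a(0)U_1(y+\eta)U_2(y-\eta)$. The difference is at most

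$$
f_a(0)\{U_1(y+\eta)-U_1(y)+U_2(y-\eta)-U_2(y)\},
$$

whose integral in $y$ is at most $2\eta f_a(0)$. $\square$

Lemma 2 shows that $e^{-H_x(\lambda)}$ is Lipschitz in $x$. Hence the maxima over $x$ exist, and the maximizer in Algorithm 1 can be chosen measurably.

### 7.2 Proof of Proposition 2

Define the density

$$
Q_{x,\lambda}(z)=e^{H_x(\lambda)}\prod_tg_{x^Tt}(z)^{\lambda(t)},
$$

which is even in $y$.

**Lemma 3.** *Let $\lambda\in\Lambda$ have atoms $t_k$ with weights $\lambda_k$. Suppose a design always satisfies $H_{x(j)}(\lambda)\le H_0$ for all $j$ and $\sum_jH_{x(j)}(\lambda)\le H_1$. Then, for any reporting rule,*

$$
\sum_k\{P_{t_k}(\text{miss})+P_{-t_k}(\text{miss})\}\ge\tfrac12\exp(-H_1-C\sqrt n),
$$

*where $C$ depends only on $H_0$ and $\min_k\lambda_k$.*

*Proof.* Let $\mathbb Q$ be the law of the experiment when the same design is used but $z(j)$ is drawn from $Q_{x(j),\lambda}$. Put

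$$
d_{jk}^\pm=\log\frac{Q_{x(j),\lambda}\{z(j)\}}{f\{z(j)\mp x(j)^Tt_k\}},\qquad D_k^\pm=\sum_jd_{jk}^\pm .
$$

These are finite $\mathbb Q$-almost surely, and by construction

$$
\sum_k\lambda_k(d_{jk}^++d_{jk}^-)/2=H_{x(j)}(\lambda). \tag{3}
$$

Given the past, $\exp(-d_{jk}^\pm)$ has mean at most 1. The negative part of $d_{jk}^\pm$ therefore has conditional second moment at most 1. By (3), each positive part is at most $2/\lambda_k$ times the sum of $H_0$ and a weighted average of the negative parts. So all conditional second moments are bounded in terms of $H_0$ and $\min_k\lambda_k$.

The difference $d_{jk}^+-d_{jk}^-$ is odd in $y(j)$, so it is a martingale difference under $\mathbb Q$. By Chebyshev's inequality, the event $\max_k|D_k^+-D_k^-|\le2C\sqrt n$ has $\mathbb Q$-probability at least $1/2$ for a suitable $C$. On this event, (3) provides a $k$ for which both $D_k^+$ and $D_k^-$ are at most $H_1+C\sqrt n$.

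Since $|c^Tt_k|=1$ for some $c\in\mathscr C$, the intervals cannot cover both $t_k$ and $-t_k$. The events

$$
F_k^\pm=\{\pm t_k\text{ is missed},\ D_k^\pm\le H_1+C\sqrt n\}
$$

thus have $\mathbb Q$-probabilities summing to at least $1/2$. A change of measure gives $P_{\pm t_k}(F_k^\pm)\ge e^{-H_1-C\sqrt n}\,\mathbb Q(F_k^\pm)$. $\square$

The adaptive bound follows with $H_0=\max_xH_x(\lambda)$ and $H_1=nH_0$, after enlarging $C$.

For an *a priori* design, condition on the design points. Some atom $t_k$ satisfies $\sum_jB\{x(j)^Tt_k\}\le n\max_xB_x(\lambda)$. Lemma 3, applied to the point mass at $t_k$, bounds from below the sum of the miss probabilities over all the points $\pm t_l$. This bound is uniform in the design, so it can be averaged over the randomization. $\square$

### 7.3 Proofs of Proposition 1 and Theorem 1

Finiteness of $\mathcal E_{\rm ad}$ was noted after Lemma 1. If $\xi$ is nonsingular, then $\max_i|x_i^Tt|$ is bounded away from zero on $\|t\|=1$, so $\mathcal E(\xi)>0$. Averaging over $\lambda$ and $\xi$ gives $\mathcal E(\xi)\le\mathcal E_{\rm pri}$.

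Fix $\beta\in(0,1/4)$, and let $\mathcal E$ be the exponent to be attained.

*Localization.* The median of $m$ errors exceeds $s$ in absolute value with probability at most $2^mP(|\varepsilon|>s)^{m/2}$. Hence $R$ can be chosen so that, for large $n$, $\theta$ lies outside the ball of step 2 with probability at most $e^{-n\mathcal E}$. From now on condition on the data of step 1, and suppose that $\theta$ lies in a cell $V$.

*Reduction to an integral.* No two cells of $S$ are in conflict, and $S$ is compact. The intervals therefore cover every point of $S$. A miss implies $L_V\le\tau$, and the density of the remaining data under $\theta$ is at most $L_V$. Thus

$$
P_\theta(\text{miss}\mid\text{step 1})\le\int\tau\le\int\max_\pi G_\pi, \tag{4}
$$

where the integrals are with respect to $\prod_jdz(j)$.

*One observation.* For a probability vector $\omega$ on the conflicts, let

$$
\rho_x(\omega)=\int\prod_{\pi=\{V,V'\}}(f_{V,x}f_{V',x})^{\omega_\pi/2}dz,
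$$

omitting factors of weight zero. The two points fixed for $\pi$ can be written $m_\pi\pm s_\pi t_\pi$ with $s_\pi\ge1$. Also $f_{V,x}\le f^\eta(\cdot-x^T\theta')$ for every $\theta'\in V$. Lemma 2, followed by Lemma 1 with $u_\pi=s_\pi x^Tt_\pi$ and $v_\pi=|x^Tt_\pi|$, gives

$$
\rho_x(\omega)\le e^{-H_x(\lambda_\omega)}+2\kappa\eta . \tag{5}
$$

*The adaptive exponent.* Let $\mathcal E=\mathcal E_{\rm ad}$. Choose $\eta$ so that

$$
e^{-(1-\beta)^2\mathcal E}+2\kappa\eta\le e^{-(1-\beta)^3\mathcal E},
$$

and fix the cells. Then choose $M$ with $2e^{-M\beta^3/(2N)}\le e^{-\mathcal E}$, and $K$ with $M\log N\le\beta\mathcal EK$.

Consider the potential

$$
W=\Big(\sum_\pi G_\pi^{1/q}\Big)^q\ge\max_\pi G_\pi,
$$

which starts at $N^q$. If it reaches zero it stays there. Otherwise let $W'$ be its value after the next run, which is made at $x$. Expanding the $q$th power and integrating over the $b$ new observations yields

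$$
\int W'=W\,\mathrm E\{\rho_x(\hat\omega)^b\},
$$

where $\hat\omega$ is the empirical distribution of $q$ independent draws from $\omega$.

The Chernoff bound for a binomial variable gives $P\{\hat\omega_\pi<(1-\beta)\omega_\pi\}\le e^{-q\omega_\pi\beta^2/2}$. Step 5 deletes weight at most $\beta$, so $\omega\ge(1-\beta)\bar\omega$ coordinatewise. Consequently $\hat\omega\ge(1-\beta)^2\bar\omega$ with probability at least $1-Ne^{-q\beta^3/(2N)}$. On that event, concavity and nonnegativity of $H_x$ give

$$
H_x(\lambda_{\hat\omega})\ge(1-\beta)^2H_x(\lambda_{\bar\omega})\ge(1-\beta)^2\mathcal E,
$$

where the last step uses the choice of $x$ and the definition of $\mathcal E_{\rm ad}$. Off that event, (5) gives $\rho_x(\hat\omega)\le2$. The choices of $\eta$ and $M$ now imply

$$
\int W'\le(N+1)\,e^{-(1-\beta)^3\mathcal Eb}\,W .
$$

Integrate over the runs in reverse order. The right side of (4) is at most

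$$
N^{Mb}(N+1)^Ke^{-(1-\beta)^3\mathcal EKb}\le(N+1)^K\exp[-\{(1-\beta)^3-\beta\}\mathcal EKb].
$$

Since $Kb\ge(1-\beta)n-K$ and $\beta$ is arbitrary, every exponent below $\mathcal E_{\rm ad}$ is attained. Proposition 2 supplies the converse.

*Proposition 1.* Let $\mathcal E=\mathcal E(\xi)$. Take the observations of step 1 from among those of the design. At each support point this leaves a fraction at least $1-\beta/\min_iw_i-o(1)$, and step 6 is applied to these remaining data. Let

$$
\bar B=\sup\{B(x^Tt):x\in\mathscr X,\ \|t\|=1,\ |t|\le R\},
$$

which is finite and does not depend on $\eta$. Since $|t_\pi|\le R$, inequality (5) for a point mass gives

$$
\int G_\pi\le(1+2\kappa\eta e^{\bar B})^n\exp\Big[-\sum_jB\{x(j)^Tt_\pi\}\Big].
$$

Sum over $\pi$ in (4), and let $\eta\to0$ and then $\beta\to0$. This attains $\mathcal E(\xi)$. Lemma 3 for point masses gives the converse.

*The a priori exponent.* By Propositions 1 and 2, it remains to find nonsingular designs with $\mathcal E(\xi)$ close to $\mathcal E_{\rm pri}$. Let $\xi_0$ be uniform on a basis, and choose $R'$ so that $\beta b_{\xi_0}(t)\ge\mathcal E_{\rm pri}$ for $|t|>R'$.

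By uniform continuity, the set $\{\|t\|=1,|t|\le R'\}$ has a finite subset that approximates each function $x\mapsto B(x^Tt)$ uniformly within $\beta$. The finite-dimensional minimax theorem and Carathéodory's theorem give a finitely supported $\xi_1$ with $b_{\xi_1}\ge\mathcal E_{\rm pri}$ on this subset. Then $\xi=(1-\beta)\xi_1+\beta\xi_0$ satisfies $\mathcal E(\xi)\ge(1-\beta)(\mathcal E_{\rm pri}-\beta)$. $\square$

### 7.4 Proof of Corollary 1

An even density $Q_x$ has the same divergence from $f(\cdot-u)$ as from $f(\cdot+u)$. Therefore

$$
\sum_t\lambda(t)D\{Q_x\|f(\cdot-x^Tt)\}=H_x(\lambda)+D(Q_x\|Q_{x,\lambda}). \tag{6}
$$

For point masses, (6) gives $\inf_Q\Phi(\xi,Q)=\mathcal E(\xi)$, which proves the first identity. The choice $Q_x=Q_{x,\lambda}$ gives $\inf_Q\sup_\xi\Phi\le\mathcal E_{\rm ad}$.

For the reverse inequality fix $Q$, and consider the vectors $(D\{Q_x\|f(\cdot-x^Tt)\})_{x\in\mathscr X}$ with $\|t\|=1$. By (6), the convex hull of those with finite entries is disjoint from $\{v:\max_xv_x<\mathcal E_{\rm ad}\}$. A separating hyperplane gives a design under which each of these vectors has average at least $\mathcal E_{\rm ad}$. Mixing in the uniform design with arbitrarily small weight handles the vectors with an infinite entry. $\square$

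### 7.5 Proof of Theorem 2

Take $\mathscr X=\{x_1,\dots,x_d\}$. Let $T$ be the convex hull of the compact symmetric set $\{b_\xi\le\mathcal E\}$. On $T$ we have $|x_i^Tt|\le u_{\mathcal E}$, so $b_\xi$ is finite and continuous there. Since $\{b_\xi<\mathcal E\}$ is open, $b_\xi\ge\mathcal E$ on the boundary $\partial T$.

*Part 1.* The half-widths $r_\xi$ define a norm with unit ball $T$, so Proposition 1 shows that $\xi$ attains $\mathcal E$. Suppose the half-width for $c$ is $r<r_\xi(c)$. Multiplying a maximizer in the definition of $r_\xi(c)$ by $r/r_\xi(c)$ gives a $t$ with $c^Tt=r$. By Lemma 1, $b_\xi(t)<\mathcal E$. Lemma 3, applied to this one contrast, bounds the exponent by $b_\xi(t)$. The same argument with $\max_iB(x_i^Tt)$ proves the claim about $r_0$.

*Part 2.* Let $S_\epsilon$ be the unit sphere of the norm defined by the new half-widths. Each $t\in S_\epsilon$ belongs to $T$. It either lies on $\partial T$ or satisfies

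$$
|c^Tt|=(1-\epsilon)r_\xi(c)\quad\text{for some }c\in\mathscr K. \tag{7}
$$

As $\epsilon\to0$, all limit points of $S_\epsilon$ lie on $\partial T$. Hence $\inf_{S_\epsilon}b_\xi\ge\mathcal E-o(1)$.

Suppose the claim is false. By Theorem 1 there are $\epsilon_k\to0$ and finitely supported distributions $\lambda^k$ on $S_{\epsilon_k}$ with $\max_iH_{x_i}(\lambda^k)<\mathcal E$. The definition of $Q_{x,\lambda}$ gives

$$
H_x(\lambda)=\sum_t\lambda(t)\{B(x^Tt)+D(Q_{x,\lambda}\|\bar g_{x^Tt})\}.
$$

Put $\Delta_k(t)=\sum_iw_iD(Q_{x_i,\lambda^k}\|\bar g_{x_i^Tt})$. Averaging over $\xi$ yields

$$
\sum_t\lambda^k(t)\{b_\xi(t)+\Delta_k(t)\}<\mathcal E .
$$

It follows that $\sum_t\lambda^k(t)\Delta_k(t)\to0$. It also follows that some atom $t_k$ has $b_\xi(t_k)+\Delta_k(t_k)<\mathcal E$. Then $\Delta_k(t_k)\to0$. Also $t_k\notin\partial T$, so $t_k$ satisfies (7).

Along a subsequence $t_k\to t^*$, with $|c^Tt^*|=r_\xi(c)>r_0(c)$ for some $c\in\mathscr K$. Hence there is an $i$ for which $u^*=|x_i^Tt^*|$ satisfies $B(u^*)>\mathcal E$. By Pinsker's inequality, $Q_{x_i,\lambda^k}\to\bar g_{u^*}$ in $L^1$. A second application gives

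$$
\sum_t\lambda^k(t)\int|\bar g_{x_i^Tt}-\bar g_{u^*}|\,dz\to0 .
$$

The map $u\mapsto\bar g_u$ is a continuous injection of $[0,u_{\mathcal E}]$ into $L^1$, so its inverse is continuous. Thus $|x_i^Tt|\to u^*$ in $\lambda^k$-probability, and

$$
H_{x_i}(\lambda^k)\ge B_{x_i}(\lambda^k)\to B(u^*)>\mathcal E,
$$

which is a contradiction.

*Part 3.* Support functions are continuous, so the set is open. Choose $t\ne0$ with $x_1^Tt=0$, scaled so that $b_\xi(t)=\mathcal E$. Then $\max_iB(x_i^Tt)>\mathcal E$. So $t$ lies outside the compact convex set that defines $r_0$, and a separating direction $c$ has $r_0(c)<r_\xi(c)$.

*The last statement.* Since $B(u_{\mathcal E})\le\mathcal E/\min_iw_i$, we have $u_{\mathcal E}\to0$ as $\mathcal E\to0$. Suppose that $\bar g_{u_k}=\bar g_{v_k}$ with $0\le v_k<u_k\to0$. It suffices to deduce normality with constant variance.

For almost every $a$ and all $k$, $g_{u_k}=C_kg_{v_k}$ almost everywhere in $y$, with $C_k>0$ free of $a$. If $f_a$ had bounded support, the two sides would have different supports for large $k$. So $\ell=\log f_a$ is locally bounded. Take logarithms and integrate against $\psi'$, where $\psi$ is smooth with compact support:

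$$
\int\ell(y)\{\psi'(y+u_k)+\psi'(y-u_k)-\psi'(y+v_k)-\psi'(y-v_k)\}\,dy=0 .
$$

Dividing by $u_k^2-v_k^2$ and passing to the limit gives $\int\ell\psi'''=0$. Hence $\ell$ is quadratic, and $f_a$ is normal with some variance $\sigma_a^2$. Then $C_k=\exp\{-(u_k^2-v_k^2)/(2\sigma_a^2)\}$, so $\sigma_a$ does not depend on $a$. $\square$

### 7.6 Proofs of (2) and Theorem 3

Every $t$ with $\|t\|=1$ has a coordinate of absolute value $r$. So for any $\lambda$ there is an $i$ with $\lambda\{|t_i|=r\}\ge1/p$, and $B_{e_i}(\lambda)\ge B(r)/p$. Apply Lemma 1 with $v=r$ on mass $1/p$ and $v=0$ on the rest, splitting an atom if necessary. This gives $H_{e_i}(\lambda)\ge h(1/p)$. The uniform distribution on $re_1,\dots,re_p$ attains both bounds, which proves (2).

For Theorem 3, pass to a subsequence along which $p$ is fixed or tends to infinity. The first case follows from Theorem 1 and (2). Assume then that $p\to\infty$. Write $L=\log(p/\delta)$ and $B=B(r)$, and fix $\epsilon\in(0,1)$.

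By monotone convergence and symmetry,

$$
\lim_{s\downarrow0}\frac1s\Big(1-\int f^{1-s}g_u^s\Big)=D\{f\|f(\cdot-u)\}.
$$

Therefore $ph(1/p)\to I$. Lemma 1 also shows that $D\{f\|f(\cdot-u)\}\ge I$ for $|u|\ge r$. It remains to prove $n^{\rm pri}\sim pL/B$ and $n^{\rm ad}\sim pL/I$. The role of a parameter midway between two alternatives is familiar from Kiefer and Weiss (1957).

*A priori upper bound.* Use Theorem 1 for a single mean, with $\lceil(1+\epsilon)L/B\rceil$ observations on each treatment. Each interval misses with probability at most $\delta/p$.

*A priori lower bound.* If $n\le(1-\epsilon)^2pL/B$, then at least $\epsilon p$ treatments receive at most $(1-\epsilon)L/B$ observations. Condition on the design, and let the means be independent and uniform on $\{-r,r\}$. Coverage requires identifying every sign. By Lemma 3, each of these treatments has Bayes error at least $e^{-(1-\epsilon/2)L}$ for large $L$. By independence, the miss probability is eventually at least

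$$
1-\exp(-\epsilon\delta e^{\epsilon L/2})\ge1-e^{-2\delta}\ge1.2\,\delta .
$$

*Adaptive lower bound.* Let $n\le(1-\epsilon)^2pL/I$ and $k=\lfloor(1-\epsilon)L/I\rfloor$. At least $\epsilon p$ treatments receive at most $k$ observations. Let the means be independent, equal to each of $\pm r$ with probability $\epsilon/8$ and to 0 otherwise. Generate an infinite sequence of responses for each treatment in advance.

Call a treatment *typical* if its mean is 0 and, for each $m\le k$, the log-likelihood ratios of $\pm r$ against 0 from its first $m$ responses lie in $[-(1-3\epsilon/4)L,\ \epsilon L/4]$. Under mean 0 their increments have expectation $-I$. By the strong law, a treatment is typical with probability tending to $1-\epsilon/4$. Hence, with probability tending to one, at least $\epsilon p/2$ typical treatments receive at most $k$ observations.

The posterior is a product over the treatments. For each of those just described, both $r$ and $-r$ have posterior probability at least $(\epsilon/8)e^{-(1-\epsilon/2)L}$, and the interval excludes one of them. For large $p$, the miss probability is therefore at least

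$$
\{1-o(1)\}\{1-\exp(-\epsilon^2\delta e^{\epsilon L/2}/16)\}\ge1.1\,\delta .
$$

*Adaptive upper bound.* Let $I'=(1-\epsilon)I$, and let $\mathrm E_u$ denote expectation under $f(\cdot-u)$. The Donsker–Varadhan formula states that $D\{f\|f(\cdot-u)\}$ is the supremum of $\mathrm E_0\psi-\log\mathrm E_ue^\psi$ over bounded measurable $\psi$. So for each $|u|\ge r$ there is a bounded $\psi$ with $\mathrm E_0\psi>I'$ and $\mathrm E_ue^\psi<1$. The last inequality persists in a neighborhood of $u$.

For all large $|u|$ one can use the single function $\psi=2(I+1)1\{|y|\le y_0\}-1$, where $P(|\varepsilon|\le y_0)\ge1/2$. Compactness and continuity now give bounded functions $\psi_1,\dots,\psi_J$ and a number $\zeta>0$ such that

$$
\min_l\mathrm E_ue^{\psi_l}\le1\quad\text{for }|u|\ge r,\qquad
\min_l\mathrm E_u\psi_l\ge I'+\zeta\quad\text{for }|u|\le\zeta .
$$

Use three runs.

1. Compute a median $\tilde\theta_i$ from $\lceil\epsilon L\rceil$ observations on each treatment.
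2. Take $m=\lceil(L+\log3)/I'\rceil$ further observations on each treatment. Accept $\tilde\theta_i$ as the center of its interval if $\sum_j\psi_l\{z(j)-\tilde\theta_i\}\ge mI'$ for every $l$.
3. If at most $\epsilon p$ medians are rejected, estimate each of those means from $\lceil2L/B\rceil$ new observations. By Theorem 1, each such interval can be made to miss with probability at most $\delta/(3p)$. If more are rejected, report arbitrary intervals.

By Markov's inequality, a median with error at least $r$ is accepted with probability at most $e^{-mI'}\le\delta/(3p)$. Hoeffding's inequality, applied in runs 1 and 2, shows that each median is rejected with probability at most $e^{-c_0L}$ for some $c_0>0$ and large $L$. More than $\epsilon p$ are therefore rejected with probability at most $2^pe^{-c_0\epsilon pL}$, which is below $\delta/3$ for large $p$.

The total miss probability is at most $\delta$. The sample size is at most $pL\{\epsilon+1/I'+2\epsilon/B+o(1)\}$. Letting $\epsilon\to0$ completes the proof. $\square$
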